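# Camera Pose from Fourteen Moments: A Short Proof of Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

*In the blind perspective-n-point (PnP) problem, a camera must be located from an unlabeled image of a known 3D point set. Bhattacharjee, Campbell and Shome proved that the fourteen image moments of orders one to four determine the pose for almost every set of at least twenty points. We give a short, elementary proof of their theorem. It rests on one condition that does not involve the competing pose: the true image points lie on no curve of degree at most four. This condition bounds the rank of the moment equations from below, so the implicit function theorem can replace semialgebraic dimension theory. The same proof works for fifteen or more points and also determines an unknown focal length.*

## 1. Introduction

Blind PnP asks for the pose of a calibrated camera when the correspondences between image points and model points are unknown [9]. Image moments ignore the order of the points, so they give equations in the pose alone. The main theorem of Bhattacharjee et al. [2, Theorem 1] states that fourteen of these equations have a unique solution for almost every model of $N\ge20$ points.

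Their proof studies the Jacobian of the equations with respect to the model points. Where its rank is high, the implicit function theorem applies. Most of the work concerns the solutions of low rank. For each of three kinds of competing pose, they adjoin a left null vector as a further unknown and bound the dimension of the resulting semialgebraic set. This needs a pole analysis and a count of the polynomials fixed by planar isometries. It ends in the inequality $2N+19<3N$, which is the source of the number twenty.

The low-rank analysis can be removed. Sliding a model point along its ray in the *competing* camera changes only the *true* image. A left null vector therefore yields a polynomial of degree at most four that vanishes at the true image points. Fifteen generic points force this polynomial to be zero, for all competing poses at once.

**Contributions.** We prove the theorem of [2] for every $N\ge15$ (Theorem 1) and extend it to an unknown focal length (Corollary 1). The complete proof, in App. A.1, consists of one rank computation and two routine lemmas on null sets. It uses no result of [2].

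## 2. Related work

**Pose from moments.** Moments have been used to estimate the pose of planar objects [11], and sums of more general features to estimate perspective pose [10]. The only earlier proof of uniqueness known to us is that of [2, App. A.2]. From it we keep the moment difference, the reading of left null vectors as polynomials, the three kinds of competing pose and the use of Euler's identity. That proof also differentiates along rays, but along those of the true camera, which gives conditions in the unknown competing image. We exchange the two cameras, so that a single hypothesis on the true image suffices.

**Unlabeled sensing.** Power sums also remove the unknown permutation in linear regression without correspondences. For generic data in $n$ unknowns, $n$ power sums leave finitely many solutions [12] and $n+1$ leave one [7]. Those results concern linear measurements, and we do not use them.

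**Generic identifiability.** Projecting a solution set of small dimension is a standard way to prove generic uniqueness, for example in phase retrieval [1] and for separating invariants [4]. Our Lemma A3 is the smooth form of this argument, familiar from parametric transversality [6]. The vector field in Lemma A2 is the classical image motion caused by a translation [8], directed along epipolar lines [5].

## 3. Problem statement

**Model & camera.** A model is a tuple $\mathcal Y=(y_1,\dots,y_N)\in\mathbb R^{3N}$. Under a pose $\xi=(R,t)\in \mathrm{SO}(3)\times\mathbb R^3$, the point $y$ has camera coordinates $x=Ry+t$ and depth $x_3$. When the depth is positive, its calibrated image is $\pi(x)=(x_1/x_3,\,x_2/x_3)$.

**Moments.** Let $\phi_4:\mathbb R^2\to\mathbb R^{14}$ list the monomials of degrees one to four. If all depths are positive, the moments at $\xi$ are

$$\mu_{\mathcal Y}(\xi)=\frac1N\sum_{j=1}^N\phi_4\big(\pi(Ry_j+t)\big).$$

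Two images have equal moments exactly when every polynomial of degree at most four has the same average on both. This property is unchanged when one invertible affine map is applied to both images. Calibrated coordinates, pixels and the normalized coordinates of [2] therefore lead to the same problem.

**Task.** Given the true pose $\xi^\star$, we must show that for almost every model no other pose has the same moments.

## 4. Uniqueness of the pose

### 4.1. Preliminaries

Let $u_1,\dots,u_N\in\mathbb R^2$ be the calibrated images of the model points under $\xi^\star$.

**Definition 1** (General position). The model is in general position if

- **(G1)** no nonzero polynomial of degree at most four vanishes at all of $u_1,\dots,u_N$, and
- **(G2)** $u_1+\dots+u_N\neq0$.

Bivariate polynomials of degree at most four form a space of dimension fifteen, so fifteen generic points satisfy (G1).

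### 4.2. Pose and focal length

**Theorem 1** (Fourteen moments determine the pose). *Fix $\xi^\star$ and $N\ge15$. For almost every model of $N$ points in front of the true camera, $\xi^\star$ is the only pose with positive depths whose moments are $\mu_{\mathcal Y}(\xi^\star)$.*

A competing pose that moves the camera center has six parameters, while (G1) makes at least ten of the moment equations independent. A pose that keeps the center and tilts the optical axis has three parameters and faces at least five independent equations. In both cases the models that admit such a pose form a null set. The remaining poses rotate the image about its origin, and by (G2) they move its centroid.

Both counts leave room for one more parameter.

**Corollary 1** (Unknown focal length). *Theorem 1 remains true, with moments in pixels, if the competing camera may replace the true intrinsic matrix $K$ by $K\operatorname{diag}(f,f,1)$ for any $f>0$. For almost every model, equal moments then force both $\xi=\xi^\star$ and $f=1$.*

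Proofs are in Apps. A.1 and A.2.

## 5. Conclusion

Generic uniqueness of the pose follows from a rank bound that holds as soon as the true image lies on no quartic curve. The stability and Fourier results of [2] invoke only the statement of the uniqueness theorem, so the present proof can serve in its place there.

**Limitations.** As in [2, Theorem 1], the observations are complete and noiseless. General position is an ingredient of the proof and not a certificate of uniqueness, because a further null set is removed.

**Future work.** The number fifteen comes from interpolation by quartics, and we do not claim that it is minimal. The least number of points is not determined here.

## A. Proofs

### A.1. Proof of Theorem 1

**Theorem 1 (restated).** *For each pose $\xi^\star$ and each $N\ge15$ there is a Lebesgue null set $\mathcal Z\subset\mathbb R^{3N}$ such that the following holds. If $\mathcal Y\notin\mathcal Z$ has positive depths under both $\xi^\star$ and $\xi$, and $\mu_{\mathcal Y}(\xi)=\mu_{\mathcal Y}(\xi^\star)$, then $\xi=\xi^\star$.*

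**Coordinates.** We replace the model by its true camera coordinates $X=(x_1,\dots,x_N)$, where $x_j=R^\star y_j+t^\star$. This is an isometry of $\mathbb R^{3N}$, and $u_j=\pi(x_j)$. A competing pose acts by $x\mapsto Q(x-c)$, where $Q=R(R^\star)^\top$ and $c=t^\star-Q^\top t$ is its center. It equals $\xi^\star$ exactly when $(Q,c)=(I_3,0)$. The moments agree exactly at the zeros of

$$\Phi(X,Q,c)=\sum_{j=1}^N\Big[\phi_4\big(\pi(Q(x_j-c))\big)-\phi_4\big(\pi(x_j)\big)\Big]\in\mathbb R^{14}.$$

This map is smooth on the open set where all depths in both cameras are positive, which we take as its domain.

**Lemma A1** (General position is typical). *For $N\ge15$, almost every $X$ with positive depths is in general position.*

*Proof.* Distinct monomials are linearly independent functions, so the vectors $(1,\phi_4(u))$, $u\in\mathbb R^2$, span $\mathbb R^{15}$, and some fifteen of them form a basis. The determinant with rows $(1,\phi_4(u_j))$, $j\le15$, is therefore a nonzero rational function of $X$. So is the first coordinate of $\sum_j u_j$. Each vanishes only on a null set, and where neither vanishes, (G1) and (G2) hold. ∎

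**Lemma A2** (Rank of the moment equations). *Let $X$ satisfy (G1), and let $(X,Q,c)$ lie in the domain of $\Phi$. Here $Q$ may be any real $3\times3$ matrix.*

*(a) If $c\ne0$, then $\operatorname{rank}\partial_X\Phi\ge10$.*

*(b) If $c=0$ and $(Q_{31},Q_{32})\neq(0,0)$, then $\operatorname{rank}\partial_X\Phi\ge5$.*

*Proof.* We identify $\kappa\in\mathbb R^{14}$ with the polynomial $P=\kappa\cdot\phi_4$, which has degree at most four and no constant term. Then $\kappa^\top\partial_X\Phi=0$ exactly when every $x_j$ is a critical point of

$$F_P(x)=P\big(\pi(Q(x-c))\big)-P\big(\pi(x)\big).$$

Let $\mathcal K$ be the space of these $P$, so that $\operatorname{rank}\partial_X\Phi=14-\dim\mathcal K$.

*Part (a).* Let $P\in\mathcal K$, and move $x_j$ along the competing ray $x_j+s(x_j-c)$. The first term of $F_P$ stays constant. At $s=0$, the true image moves with velocity $(c_3u_j-c_{1:2})/x_{j3}$. Hence the polynomial

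$$(c_3u-c_{1:2})\cdot\nabla P(u)\tag{A1}$$

vanishes at every $u_j$. Its degree is at most four, so by (G1) it is zero.

Suppose that $c_3\ne0$. If $P$ had a nonzero leading homogeneous part $P_k$, with $k\ge1$, then by Euler's identity the part of degree $k$ of (A1) would be $c_3kP_k\neq0$. Thus $\mathcal K=\{0\}$. If instead $c_3=0$, then $P$ is constant in the direction $c_{1:2}\neq0$. It is then a combination of $\ell,\ell^2,\ell^3,\ell^4$, where $\ell(u)=(-c_2,c_1)\cdot u$. In both cases $\dim\mathcal K\le4$.

*Part (b).* Let $P\in\mathcal K$ have degree at most two. The third coordinate $w(u)$ of $Q(u,1)$ is a polynomial of degree exactly one. Since $c=0$, the function $F_P$ depends only on $u=\pi(x)$, and it equals $B(u)/w(u)^2-P(u)$ for a polynomial $B$ of degree at most two. Its gradient in $u$ vanishes at every $u_j$, and hence so does

$$w^3\,\nabla\big(B/w^2-P\big)=\big(w\nabla B-2B\nabla w\big)-w^3\nabla P.\tag{A2}$$

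Both components on the right are polynomials of degree at most four, so by (G1) they are zero. The bracket has degree at most two, whereas a nonzero component of $w^3\nabla P$ has degree at least three. Therefore $\nabla P=0$, and $P=0$. So $\mathcal K$ meets the span of the five monomials of degrees one and two only in zero, which gives $\dim\mathcal K\le9$. ∎

**Lemma A3** (More equations than parameters). *Let $M$ be a smooth manifold of dimension $d$, and let $\Psi$ be a smooth map from an open subset of $\mathbb R^n\times M$ to $\mathbb R^m$. Consider the pairs $(X,g)$ at which $\Psi=0$ and $\operatorname{rank}\partial_X\Psi>d$. Their projections $X$ form a null set in $\mathbb R^n$.*

*Proof.* Each such pair has a neighborhood on which some $d+1$ components of $\Psi$ have independent differentials. By the implicit function theorem, the common zeros of these components there form a manifold of dimension $(n+d)-(d+1)=n-1$. Countably many of these neighborhoods cover all the pairs. A smooth image in $\mathbb R^n$ of a manifold of dimension less than $n$ is null [6, Cor. 6.11], so each manifold projects to a null set. ∎

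*Proof of Theorem 1.* Let $\mathcal Z_0$ be the null set of Lemma A1. Let $\mathcal Z_1$ and $\mathcal Z_2$ be the null sets that Lemma A3 gives for $\Phi$ with $M=\mathrm{SO}(3)\times\mathbb R^3$ and with $M=\mathrm{SO}(3)\times\{0\}$, of dimensions six and three. Put $\mathcal Z=\mathcal Z_0\cup\mathcal Z_1\cup\mathcal Z_2$, and suppose that $X\notin\mathcal Z$ and $\Phi(X,Q,c)=0$.

*Case 1. The center moves.* If $c\neq0$, Lemma A2(a) gives rank at least $10>6$. Then $X\in\mathcal Z_1$, a contradiction.

*Case 2. The center is fixed and the axis tilts.* If $c=0$ and $(Q_{31},Q_{32})\ne(0,0)$, Lemma A2(b) gives rank at least $5>3$. Then $X\in\mathcal Z_2$, a contradiction.

*Case 3. Center and axis are fixed.* Otherwise $c=0$ and the third row of $Q$ is $(0,0,\pm1)$. Positive depths force the plus sign, so $Q=\operatorname{diag}(G,1)$ with $G\in\mathrm{SO}(2)$, and the competing image points are $Gu_j$. Equality of the first moments says that $G$ fixes $\sum_ju_j$, which is nonzero by (G2). A planar rotation that fixes a nonzero vector is the identity. Hence $(Q,c)=(I_3,0)$. ∎

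### A.2. Focal length and the exceptional set

*Proof of Corollary 1.* After $K^{-1}$ is applied to both images, the competing image of $x$ is $f\,\pi(Q(x-c))$. This replaces $Q$ in $\Phi$ by $\operatorname{diag}(f,f,1)\,Q$, which has the same third row and is allowed in Lemma A2. We repeat the proof above with $f$ as an additional parameter. The two manifolds now have dimensions seven and four, and $10>7$ and $5>4$, so Cases 1 and 2 are still excluded. In Case 3, the map $fG$ fixes a nonzero vector. Taking norms gives $f=1$, and then $G=I_2$. ∎

**The exceptional set.** The proof in [2] also shows that the ambiguous models lie in an algebraic hypersurface. This refinement follows directly from Theorem 1. The set of models with a second solution is the projection of a set defined by polynomial equations and inequalities, so it is semialgebraic by the Tarski–Seidenberg theorem. A null semialgebraic set has empty interior and hence lies in the zero set of a nonzero polynomial [3, Ch. 2].
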